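\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\erfc}{erfc}

\title{Eigenvectors under a GUE perturbation:\\ bulk moments from an exact Gaussian representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the formula of Truong and Ossipov for the local moments of the eigenvectors of a diagonal matrix $H_0$ perturbed by a matrix from the Gaussian Unitary Ensemble (GUE). It holds at a fixed energy, for every component and for any deterministic $H_0$, provided that the self-consistent density of states at that energy stays bounded away from zero. The proof rests on an exact identity: once the energy is smoothed on the scale $N^{-1/2}$, an eigenvector of the $N\times N$ matrix is the resolvent of $H_0$, taken at the root of a scalar random equation, applied to a Gaussian vector with an explicit weight. No saddle-point analysis or local law is needed. The same argument covers a Gaussian random $H_0$ and the bulk of the Rosenzweig-Porter model with $\gamma<2$.
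\end{abstract}

\section{Introduction}

When a quantum Hamiltonian $H_0$ is replaced by
\begin{equation}
H=H_0+V,
\end{equation}
every new eigenvector is a superposition of the old ones, and one would like to know the weights in this superposition. An expansion in powers of $V$ gives them only as long as few levels are mixed. If $V$ is random, however, the weights obey a simple law even when the number of mixed levels diverges.

Let $H_0=\mathrm{diag}(d_1,\dots,d_N)$ with real $d_i$, and let $V$ be a GUE matrix with $\avg{|V_{ij}|^2}=1/N$. The limiting density of states of this model goes back to Pastur \cite{Pastur}; see also Biane \cite{Biane}. For the eigenvectors at an energy $E$, Truong and Ossipov \cite{TO} found
\begin{equation}\label{intro}
\avg{|\psi_n|^{2q}}\simeq\frac{\Gamma(q+1)}{N^q}\,\frac{1}{[(E-t-d_n)^2+s^2]^{q}},
\end{equation}
where $t$ and $s>0$ solve the self-consistent equations \eqref{system} below and $s/\pi$ is the density of states. They derived it by the supersymmetric saddle-point calculation of Ref.~\cite{TO1}. In the first part of this paper we prove Eq.~\eqref{intro} for all real $q\ge0$, uniformly in $n$, $E$ and $H_0$, whenever $s$ is bounded away from zero. Theorem~\ref{thm1} also allows $s$ to tend to zero, under two explicit conditions.

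Small $s$ is relevant to the Rosenzweig-Porter model \cite{RP}, where the $d_i$ are independent Gaussian variables of variance $N^{\gamma-1}$. Its non-ergodic extended phase $1<\gamma<2$ was identified in Ref.~\cite{Kravtsov} and studied further in Refs.~\cite{TO,FVB,BS,vSW}. In the second part we take the $d_i$ random and prove the formulas of Ref.~\cite{TO} for a fixed variance and, at bulk energies, for $\gamma<2$. Only one moment bound has to be checked again.

Rigorous results of the type \eqref{intro} have been reached along two routes. Benigni \cite{Benigni} treated mesoscopic Wigner perturbations of a regular $H_0$, using local laws and the eigenvector moment flow of Bourgade and Yau \cite{BY}. The second route starts from the exact joint density of an eigenvalue and its eigenvector (see Ref.~\cite{Fyodorov} for this method and its history). Osman \cite{Osman} followed it for Gaussian-divisible Wigner matrices. The work closest to ours is that of Fyodorov, Shcherbina and Shcherbina \cite{FSS} on the Rosenzweig-Porter model. They transform the joint density by Grassmann integration, Hubbard-Stratonovich transformations and a Fourier representation of the constraint $\|\psi\|=1$. They then evaluate a four-fold integral by the saddle-point method, on an event where the $d_i$ are regular. These papers also prove much that is not considered here, such as universality and extreme-value laws.

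We begin with the same joint density and the same known duality for determinants as Ref.~\cite{FSS}, but we do not evaluate the resulting integral asymptotically. A change of variables turns it into a plain average over $N$ independent Gaussian variables, in which the self-consistent equations appear exactly, with $1/N$ replaced by random weights. The formula \eqref{intro} then reduces to the law of large numbers. The price is a smoothing of the energy, which one Cauchy-Schwarz inequality and Vitali's theorem remove. Apart from calculus and elementary complex analysis, the only result we quote is Rosenthal's moment inequality.

\section{The model with non-random $H_0$}

Let $E_\alpha$ and $\psi^\alpha$ be the eigenvalues and unit eigenvectors of $H$. Let $S$ be the unit sphere of $\C^N$, with surface measure $d\psi$. For a continuous function $F\ge0$ on $S$ that does not depend on the phase of $\psi$, put
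\begin{equation}
R_F(E)=\frac1N\avg{\sum_{\alpha}F(\psi^\alpha)\,\delta(E-E_\alpha)}.
\end{equation}
Equation \eqref{pair} below shows that this is a continuous function of $E$. The density of states is $\rho(E)=R_1(E)$, and the local moments are $I_q(n)=R_F(E)/\rho(E)$ with $F=|\psi_n|^{2q}$.

\paragraph{An exact formula.}
Let $\phi\in\C^N$ have the density $(N/\pi)^Ne^{-N\|\phi\|^2}$, so that the $N|\phi_i|^2$ are independent exponential variables of mean one. For real $E$ consider the equation
\begin{equation}\label{root}
\omega(z):=z+\sum_{i}\frac{|\phi_i|^2}{z-d_i}=E,\qquad \im z>0.
\end{equation}
Given a solution, set
\begin{equation}
Y=\im z,\qquad \Psi=(z-H_0)^{-1}\phi .
\end{equation}
The imaginary part of Eq.~\eqref{root} says that $\|\Psi\|=1$. There is at most one solution. Indeed, if $z\ne z'$ were two, subtracting the equations would give $\sum_i|\phi_i|^2(z-d_i)^{-1}(z'-d_i)^{-1}=1$, whence
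\[
\sum_i|\phi_i|^2\left|\frac1{z-d_i}-\frac1{\bar z'-d_i}\right|^2=1+1-2=0 .
\]
This is impossible, since $z\neq\bar z'$ and $\phi\neq0$. Averages involving $Y$ or $\Psi$ are always restricted to the event that the solution exists.

\begin{proposition}
For every $N$, $H_0$ and $F$, the function
\begin{equation}\label{T}
T_F(E)=\frac1\pi\avg{Y\,F(\Psi)}_\phi
\end{equation}
of the real variable $E$ extends to an entire function, and
\begin{equation}\label{exact}
R_F(E)=\sqrt{\frac N{2\pi}}\int_\R e^{-N\xi^2/2}\,T_F(E+\ii\xi)\,d\xi .
\end{equation}
\end{proposition}

\begin{proof}
For $\psi\in S$, let $A$ be the compression of $H_0$ to $\psi^\perp$, and put
\[
b=\psi^*H_0\psi,\qquad \Delta=\|(H_0-b)\psi\|^2,\qquad
\chi(z)=\det(z-A)=\det(z-H_0)\;\psi^*(z-H_0)^{-1}\psi ,
\]
where the last equality is Cramer's rule. Steps (i) and (ii) are known, and we include their proofs for completeness.

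(i) \emph{The density of an eigenpair} (cf.\ Ref.~\cite{FSS}, Proposition 3.1). Write $H=E\oplus H'$ on $\C\psi\oplus\psi^\perp$. Almost every $H$ has $N$ such decompositions, up to the phase of $\psi$. Rotating $\psi$ by a small $v\perp\psi$ creates the off-diagonal block $(E-H')v$, so the volume element is $\det(E-H')^2\,dE\,dH'\,d\psi/2\pi$. Moreover $\Tr(H-H_0)^2=(E-b)^2+2\Delta+\Tr(H'-A)^2$. Hence
\begin{equation}\label{pair}
R_F(E)=\frac{1}{2\pi N}\sqrt{\frac N{2\pi}}\Big(\frac N\pi\Big)^{N-1}
\int_S F(\psi)\,e^{-N\Delta-N(E-b)^2/2}\avg{\det(E-A-V')^2}d\psi ,
\end{equation}
where $V'$ is a GUE matrix of size $N-1$ whose entries have variance $1/N$.

(ii) \emph{The determinant.} We need the following case of the duality of Refs.~\cite{BH,Desrosiers}:
\begin{equation}\label{dual}
\avg{\det(E-A-V')^2}=\frac{N^2}{4\pi}\int_{\R^2}(y_1-y_2)^2\prod_{j=1,2}e^{-Ny_j^2/2}\chi(E+\ii y_j)\,dy_j .
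\end{equation}
Let $P(z_1,z_2,A)=(z_1-z_2)\chi(z_1)\chi(z_2)$, $G_j=(z_j-A)^{-1}$ and $L=\sum_{k,l}\partial_{A_{kl}}\partial_{A_{lk}}$. From $\partial_{A_{kl}}\chi(z_j)=-\chi(z_j)(G_j)_{lk}$ we get $L\chi=-\chi''$, and then
\[
(L+\partial_{z_1}^2+\partial_{z_2}^2)P
=2\chi(z_1)\chi(z_2)\Tr\big[(z_1-z_2)G_1G_2+G_1-G_2\big]=0
\]
by the resolvent identity. On polynomials, averaging over $V'$ is the operator $e^{L/2N}$. Therefore
\[
\avg{P(z_1,z_2,A+V')}=e^{-(\partial_{z_1}^2+\partial_{z_2}^2)/2N}P=\avg{P(z_1+\ii y_1,z_2+\ii y_2,A)},
\]
with independent centred Gaussian $y_j$ of variance $1/N$. Apply $\frac12(\partial_{z_1}-\partial_{z_2})$ at $z_1=z_2=E$ and integrate by parts in the $y_j$. This gives Eq.~\eqref{dual}.

(iii) \emph{A shift.} Put $x=(E+b)/2$, $z=x+\ii y$ and $k_N=(N/\pi)^N/2\pi$, and define
\begin{equation}
u(y)=\exp\Big[-\frac N2\big(\Delta+(x-b)^2+y^2\big)-\ii N(x-b)y\Big]\chi(z).
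\end{equation}
In Eq.~\eqref{dual} shift both contours, $y_j\to y_j+\ii(x-b)$, and then write $y_{1,2}=\xi/2\pm y$. Equation \eqref{pair} becomes Eq.~\eqref{exact} with
\begin{equation}\label{Tu}
e^{-N\xi^2/2}\,T_F(E+\ii\xi)=k_N\int_S F(\psi)\int_\R y^2\,u(\xi/2+y)\,u(\xi/2-y)\,dy\,d\psi .
\end{equation}
The function $T_F$ so defined is entire. In fact Eq.~\eqref{Tu} is what one gets on replacing $E$ by $E+\ii\xi$, and thus $x$ by $x+\ii\xi/2$, in
\begin{equation}\label{Tent}
T_F(E)=k_N\int_S F(\psi)\int_\R y^2e^{-N[\Delta+(x-b)^2+y^2]}\chi(x+\ii y)\chi(x-\ii y)\,dy\,d\psi .
\end{equation}
It remains to identify Eq.~\eqref{Tent} with Eq.~\eqref{T} for real $E$.

(iv) \emph{The change of variables.} For the moment let $z=x+\ii y$ with $y>0$ and $\psi\in\C^N$ be arbitrary, and set $\phi=(z-H_0)\psi$. Then
\[
\omega(z)=z+\psi^*(\bar z-H_0)\psi ,
\]
so $\omega(z)=E$ holds exactly when $\|\psi\|=1$ and $x=(E+b)/2$. Since the root is unique, at fixed $E$ the map $(\psi,y)\mapsto\phi$ is a bijection from $S\times(0,\infty)$ onto the set of $\phi$ for which Eq.~\eqref{root} is solvable.

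To find its Jacobian, consider $(z,\psi)\mapsto(z,\phi)\mapsto(\omega,\phi)$. Each of these two maps is holomorphic in the variable that it changes, and for $\|\psi\|=1$ we have $\omega'(z)=2\ii y\,\psi^*(z-H_0)^{-1}\psi$. The Jacobian of the composition is thus
\[
|\det(z-H_0)|^2\,|\omega'(z)|^2=4y^2|\chi(z)|^2 .
\]
To pass to fixed $\omega=E$, divide by the Jacobian of $(x,r)\mapsto\omega$, where $r=\|\psi\|$. At $r=1$ this equals $4y$, because $\partial_x\omega=2$ and $\partial_r\im\omega=-2y$. Hence
\[
d\phi=y\,|\chi(z)|^2\,dy\,d\psi .
\]
Finally, $\|\phi\|^2=\Delta+(x-b)^2+y^2$, so that $|u(y)|^2=e^{-N\|\phi\|^2}|\chi(z)|^2$, an even function of $y$. For every even function $K\geq0$ we conclude that
\begin{equation}\label{master}
k_N\int_S F(\psi)\int_\R K(y)\,|u(y)|^2\,dy\,d\psi=\frac1\pi\avg{\frac{K(Y)}{Y}\,F(\Psi)}_\phi .
\end{equation}
The choice $K(y)=y^2$ gives Eq.~\eqref{T}.
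\end{proof}

Taking the Fourier transform of Eq.~\eqref{exact} in $E$ shows that $T_F$ is the convolution of $R_F$ with a Gaussian of variance $1/N$. (The contour may be shifted because, for each $\psi$, the $y$-integral in Eq.~\eqref{Tent} is $e^{-N(E-b)^2/4}$ times a polynomial in $E$.) So after this smoothing the eigenvector is exactly $\Psi$, weighted by $Y/\pi$. For $H_0=0$ and $F=1$ the Proposition is equivalent, by Kummer's transformation, to the known Laplace transform of the GUE density \cite{HT}. We have not found the general identity in the literature.

\paragraph{The limit $N\to\infty$.}
Replace $|\phi_i|^2$ in Eq.~\eqref{root} by its mean $1/N$, and write the root as $z_0=E-t+\ii s$. The real and imaginary parts of the equation are
\begin{equation}\label{system}
t=\frac1N\sum_i\frac{E-t-d_i}{(E-t-d_i)^2+s^2},\qquad
1=\frac1N\sum_i\frac1{(E-t-d_i)^2+s^2},
\end{equation}
which is the system of Ref.~\cite{TO}. Put
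\begin{equation}
g_i=\frac1{z_0-d_i},\qquad \kappa=\frac{s^2}N\sum_i|g_i|^4 .
\end{equation}

\begin{theorem}\label{thm1}
Fix $\eps>0$ and $q\ge0$. Suppose that the system \eqref{system} has a solution with $s>0$ and
\begin{equation}\label{hyp}
Ns^2\ge N^\eps,\qquad \kappa\ge\eps .
\end{equation}
Then, as $N\to\infty$, uniformly in all such $H_0$ and $E$ and in $n$,
\begin{equation}\label{result}
\rho(E)=\frac s\pi\,[1+o(1)],\qquad
I_q(n)=\frac{\Gamma(q+1)}{N^q}\,\frac{1+o(1)}{[(E-t-d_n)^2+s^2]^q}.
\end{equation}
\end{theorem}

Since $N^{-1}\sum_i|g_i|^2=1$, the Cauchy-Schwarz inequality gives $\kappa\ge s^2$. \emph{Both conditions \eqref{hyp} therefore hold, for some $\eps$ and large $N$, whenever $s$ is bounded away from zero}, whatever the $d_i$ are.

\begin{proof}
Take $F(\psi)=(N|\psi_n|^2/|g_n|^2)^q$. It suffices to show that $\pi R_F(E)/s\to\Gamma(q+1)$ along every sequence of admissible $H_0$, $E$ and $n$; the case $q=0$ gives $\rho(E)$. Below, $N$ is large, and constants depend only on $\eps$, $q$ and, where it occurs, the exponent $p$. We work at the energies $E'=E+a/\sqrt N$ with $-1\le a\le1$. The symbols $u$, $Y$ and $\Psi$ refer to $E'$, while $z_0$, $s$ and $g_i$ refer to $E$.

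(i) \emph{The law of large numbers.} For $k=1,2$ let
\[
m_k=\frac1N\sum_ig_i^k,\qquad X_k=\sum_i|\phi_i|^2g_i^k-m_k .
\]
From Eq.~\eqref{system} and $\im g_i=-s|g_i|^2$ we have
\begin{equation}\label{facts}
z_0+m_1=E,\qquad s\le|m_1|\le1,\qquad |g_i|\le 1/s,\qquad \re(1-m_2)=2\kappa .
\end{equation}
Rosenthal's inequality \cite{Rosenthal} states that for independent centred $W_i$ and $p\ge2$,
\[
\Big\langle\Big|\sum_iW_i\Big|^p\Big\rangle\le C_p\Big(\sum_i\avg{|W_i|^2}\Big)^{p/2}+C_p\sum_i\avg{|W_i|^p}.
\]
As $N^{-1}\sum_i|g_i|^l\le s^{2-l}$ for $l\ge2$, and $Ns^2\ge1$, it gives
\begin{equation}\label{lln}
\avg{|X_k|^p}^{1/p}\le C\,N^{-1/2}s^{1-k}.
\end{equation}
Let $\delta=N^{-\eps/4}$, and let $\G$ be the event that $|X_1|\le\delta s$ and $|X_2|\le\delta$. By Markov's inequality its complement has probability at most $CN^{-\eps p/4}$, for every $p\geq2$.

The equation $\omega(z_0+h)=E'$ reads
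\[
h\,B(h)=\frac a{\sqrt N}-X_1,\qquad B(h)=1-\sum_i\frac{|\phi_i|^2g_i^2}{1+hg_i}.
\]
On $\G$ the right-hand side of the first equation has modulus at most $2\delta s$, and $\sum_i|\phi_i|^2|g_i|^2=1-\im X_1/s\le2$. In the disc $|h|\le3\delta s/\eps$ we therefore have $B(h)=1-m_2+O(\delta)$, and so $|B(h)|\ge\eps$. By Rouch\'e's theorem the disc contains a solution, and it satisfies $|h|\le(N^{-1/2}+|X_1|)/\eps$. Since $\Psi_n=\phi_ng_n/(1+hg_n)$, on $\G$ we obtain
\begin{equation}\label{good}
Y=s\,[1+O(\delta)],\qquad \sqrt N\,|Y-s|\le C(1+\sqrt N|X_1|),\qquad F(\Psi)=(N|\phi_n|^2)^q\,[1+O(\delta)].
\end{equation}

Outside $\G$ crude bounds suffice. Any root obeys $E'-z=\phi^*\Psi$, and hence $|z-E'|\le\|\phi\|$. It follows that
\begin{equation}\label{crude}
Y\le\|\phi\|,\qquad |\Psi_n/g_n|\le|\phi_n|+|z-z_0|\le2+2\|\phi\| .
\end{equation}
All moments of $\|\phi\|$ are bounded. By the Cauchy-Schwarz inequality, a quantity of size at most $N^C(1+\|\phi\|)^C$ thus contributes less than any power of $1/N$ when averaged over the complement of $\G$. As $\avg{(N|\phi_n|^2)^q}=\Gamma(q+1)$ and $s\ge N^{-1/2}$, Eq.~\eqref{T} yields
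\begin{equation}\label{real}
T_F(E')=\frac s\pi\,[\Gamma(q+1)+O(\delta)].
\end{equation}

(ii) \emph{Removing the smoothing.} Let $M(y)=1+N(y^2-s^2)^2/s^2$. For $y_{1,2}=\xi/2\pm y$,
\begin{equation}\label{elem}
(1+N\xi^2)\,y^2\le\frac{y_1^2+y_2^2}2+\frac N4(y_1^2-y_2^2)^2\le3s^2M(y_1)M(y_2).
\end{equation}
Here we used $y_j^2\le\frac32s^2M(y_j)$, which holds as $Ns^2\ge1$, and $N(y_1^2-y_2^2)^2\le2s^2[M(y_1)+M(y_2)]$. Insert Eq.~\eqref{elem} into Eq.~\eqref{Tu} and apply the Cauchy-Schwarz inequality in $y$:
\begin{equation}\label{CS}
(1+N\xi^2)\,e^{-N\xi^2/2}\,|T_F(E'+\ii\xi)|\le3s^2k_N\int_SF(\psi)\int_\R M(y)^2|u(y)|^2\,dy\,d\psi .
\end{equation}
The range $|y|<N^{-1/2}$ may be dropped at the cost of a constant factor. Indeed, $\chi$ has real zeros, so $|\chi(x+\ii y)|$ is non-decreasing in $y\geq0$. For $0\le y\le N^{-1/2}$ this gives $|u(y)|^2\le e^3|u(y+N^{-1/2})|^2$, while $M=Ns^2[1+o(1)]$ throughout $[0,2N^{-1/2}]$. By Eq.~\eqref{master}, the right-hand side of Eq.~\eqref{CS} is therefore at most
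\begin{equation}\label{last}
Cs^2\avg{\frac{M(Y)^2}{Y}\,F(\Psi)\,\mathbf 1_{\{Y\ge N^{-1/2}\}}}_\phi\le Cs .
\end{equation}
For the last inequality, note that on $\G$ Eq.~\eqref{good} gives $1/Y\le2/s$ and $M(Y)\le C(1+N|X_1|^2)$, and that $M(Y)$ and $F(\Psi)$ have bounded moments there by Eqs.~\eqref{lln} and \eqref{good}. Outside $\G$ the quantity being averaged is at most $N^C(1+\|\phi\|)^C$, by Eq.~\eqref{crude}.

Now consider the entire functions $f_N(w)=(\pi/s)\,T_F(E+w/\sqrt N)$. For $-1\le a\le1$ and $\eta\in\R$ we have shown that
\[
f_N(a)\to\Gamma(q+1),\qquad |f_N(a+\ii\eta)|\le\frac{C\,e^{\eta^2/2}}{1+\eta^2}.
\]
They are locally bounded in the strip $|\re w|<1$ and converge to a constant on a segment. By Vitali's theorem they converge to that constant in the whole strip. Equation \eqref{exact} and dominated convergence give
\[
\frac\pi s\,R_F(E)=\frac1{\sqrt{2\pi}}\int_\R e^{-\eta^2/2}f_N(\ii\eta)\,d\eta\;\longrightarrow\;\Gamma(q+1).\qedhere
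\]
\end{proof}

As a check, take $H_0=0$ and $|E|<2$. Then $z_0=E/2+\ii\sqrt{1-E^2/4}$ has modulus one, and Eq.~\eqref{result} returns the semicircle law and the moments $\Gamma(q+1)/N^q$. This example also shows that some lower bound on $s$ is necessary: at any fixed $N$, $s$ vanishes as $E\to2$, whereas $\rho(2)>0$.

\section{The model with random $H_0$}

Now let the $d_i$ be independent copies of a random variable $d$, independent of $V$. The law of $d$ may depend on $N$. We average $R_F$ over $H_0$ too, and write $\hat\rho(E)$ and $\hat I_q(n)$ for the resulting density of states and moments. The parameters $z_0=E-t+\ii s$ and $\kappa$ are now the deterministic numbers defined by
\begin{equation}\label{system2}
z_0+\avg{\frac1{z_0-d}}_d=E,\qquad \kappa=s^2\avg{|z_0-d|^{-4}}_d .
\end{equation}
As before, there is at most one solution with $s>0$, it satisfies $\avg{|z_0-d|^{-2}}_d=1$, and $\kappa\ge s^2$.

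\begin{theorem}\label{thm2}
Fix $\eps>0$ and $q\ge0$. Suppose that Eq.~\eqref{system2} has a solution with $s>0$ which obeys the conditions \eqref{hyp}. Then, as $N\to\infty$, uniformly in all such $E$ and laws of $d$,
\begin{equation}\label{result2}
\hat\rho(E)=\frac s\pi\,[1+o(1)],\qquad
\hat I_q\equiv\sum_n\hat I_q(n)=\frac{\Gamma(q+1)}{N^{q-1}}\avg{\frac1{[(E-t-d)^2+s^2]^q}}_d[1+o(1)].
\end{equation}
\end{theorem}

\begin{proof}
Fix the value of $d_n$ and repeat the proof of Theorem~\ref{thm1}, averaging over the other $d_i$ together with $\phi$, and with $m_k=\avg{(z_0-d)^{-k}}_d$. The relations \eqref{facts} still hold, so only Eq.~\eqref{lln} needs checking. We have $X_k=\sum_i(|\phi_i|^2g_i^k-m_k/N)$. The terms with $i\ne n$ are independent and centred, and $\avg{|g_i|^l}\le s^{2-l}$ for $l\ge2$, so Rosenthal's inequality applies to them as before. The term $i=n$ has modulus at most $(N|\phi_n|^2+1)/(Ns^k)$, and $1/(Ns^k)\le N^{-1/2}s^{1-k}$. Thus Eq.~\eqref{lln} holds uniformly in $d_n$.

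Equations \eqref{CS} and \eqref{last} now bound the average of $|T_F|$. The averaged $T_F$ is therefore holomorphic in the strip, by Cauchy's formula and Fubini's theorem, and the rest of the proof is unchanged. For $F=|\psi_n|^{2q}$ the conditional average of $R_F(E)$ is thus $(s/\pi)\Gamma(q+1)N^{-q}|g_n|^{2q}[1+o(1)]$, uniformly in $d_n$. Averaging over $d_n$ gives Eq.~\eqref{result2}.
\end{proof}

Let $d$ be a centred Gaussian variable of variance $\sigma^2>0$. Then a solution exists for every $E$, by the following argument of Biane \cite{Biane}. For each real $x$, the function $s\mapsto\avg{|x+\ii s-d|^{-2}}_d$ decreases from $\infty$ to $0$, so it equals one at a single point $s(x)$, which depends continuously on $x$. Along the curve $z=x+\ii s(x)$ the function $z+\avg{(z-d)^{-1}}_d$ is real, continuous and within distance one of $x$. It therefore takes every real value.

If $\sigma$ and $E$ are fixed, $s$ does not depend on $N$, and Theorem~\ref{thm2} applies. For positive integer $q$ its conclusion can be put in the form given in Ref.~\cite{TO}:
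\begin{equation}
\hat I_q\sim\frac q{N^{q-1}}\left[\Big(-\frac1{2y}\frac d{dy}\Big)^{q-1}G(y)\right]_{y=s},
\end{equation}
where
\begin{equation}
G(y)=\avg{\frac1{(E-t-d)^2+y^2}}_d
=\sqrt{\frac\pi2}\,\frac1{\sigma y}\re\big[e^{-\zeta^2}\erfc(-\ii\zeta)\big],\qquad
\zeta=\frac{E-t+\ii y}{\sqrt2\,\sigma}.
\end{equation}

\section{The Rosenzweig-Porter model}

Keep $d$ Gaussian and let $\sigma^2=N^{\gamma-1}$. The case $\gamma=1$ has just been treated. For the other values $\gamma<2$ we only have to verify the conditions \eqref{hyp} and evaluate one average.

If $\gamma<1$, then $\sigma\to0$, and $z+\avg{(z-d)^{-1}}_d$ tends to $z+1/z$ locally uniformly in the upper half-plane. For fixed $|E|<2$, Hurwitz's theorem gives $z_0\to E/2+\ii\sqrt{1-E^2/4}$. So $s$ is bounded away from zero, and Theorem~\ref{thm2} gives the GUE moments $\hat I_q\sim\Gamma(q+1)N^{1-q}$.

If $1<\gamma<2$, then $\sigma\to\infty$. Take $E=\sigma\lambda$ with $\lambda$ fixed, and let $\varphi$ be the standard normal density. Since $|t|\le1$ and $s\le1$, dominated convergence gives, for $q>1/2$,
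\begin{equation}
\avg{|z_0-d|^{-2q}}_d=\frac{s^{1-2q}}\sigma\int_\R\varphi\Big(\frac{E-t+sv}\sigma\Big)\frac{dv}{(1+v^2)^q}
\sim\frac{\varphi(\lambda)\,s^{1-2q}}\sigma\,\frac{\sqrt\pi\,\Gamma(q-\frac12)}{\Gamma(q)} .
\end{equation}
At $q=1$ the left-hand side equals one, so $s\sim\pi\varphi(\lambda)/\sigma$ and $Ns^2\sim\pi^2\varphi(\lambda)^2N^{2-\gamma}$. At $q=2$ we find $\kappa\to1/2$. The conditions \eqref{hyp} are met, and for every $q>1/2$ Theorem~\ref{thm2} yields
\begin{equation}
\hat I_q\sim\frac{q\,\Gamma(q-\frac12)}{\sqrt\pi}\,\big[\pi^2\varphi(\lambda)^2N^{2-\gamma}\big]^{1-q}.
\end{equation}
The fractal dimension is thus $2-\gamma$, as found in Ref.~\cite{Kravtsov}, and the prefactor agrees with the quenched result of Ref.~\cite{FSS}. At $E=0$ and for integer $q\ge2$ this is the formula of Ref.~\cite{TO},
\begin{equation}
\hat I_q\sim\frac{q\,(2q-3)!!}{\pi^{q-1}}\,N^{(\gamma-2)(q-1)} .
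\end{equation}

\section{Conclusions}

Up to a Gaussian smoothing of the energy, an eigenvector of $H_0+V$ is the vector $(z-H_0)^{-1}\phi$, where $z$ solves Eq.~\eqref{root}, weighted by $\im z/\pi$. Each factor in the Truong-Ossipov formula can be read off from this representation. The resolvent gives the Lorentzian, the Gaussian component $\phi_n$ gives $\Gamma(q+1)$, and the weight gives the density of states. Under the conditions \eqref{hyp} the root concentrates and the smoothing can be removed. This proves the formula at a fixed bulk energy for deterministic $H_0$, for Gaussian $H_0$ of fixed variance, and for the Rosenzweig-Porter model with $\gamma<2$.

The exact identity holds at all energies, but our asymptotic results do not cover the spectral edges or $\gamma\ge2$, and we have not estimated the rate of convergence. The argument uses the unitary symmetry of $V$, through the squared determinant in Eq.~\eqref{pair}.

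\end{document}
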